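# One semidefinite program of polynomial size for hierarchical variational inequalities with semidefinite representable data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a hierarchy of $m$ monotone variational inequalities in $\mathbf R^d$, each posed over the solution set of the one before. The initial set and the operators are assumed to be given by semidefinite representations. We prove that the last solution set is exactly the projection of the feasible set of a single semidefinite program. Its size is bounded by a polynomial in the total size of the data, and this polynomial does not depend on $m$. Its coefficients are $0$, $\pm1$ and signed copies of the data. No constraint qualification, boundedness or error bound is assumed, and second-order cone data give a second-order cone program.

Consequently, whenever such a hierarchy is solvable, iterating one explicit nonexpansive mapping yields a sequence converging to a solution. The method needs no inner loop, no vanishing parameter and no hypothesis on the iterates. The construction also shows that polynomial-time Turing reductions to semidefinite feasibility can be replaced by many-one reductions.

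**Keywords:** Hierarchical variational inequality, nonexpansive mapping, monotone operator, semidefinite representation, facial reduction.

**2020 MSC:** 47J20, 47H05, 47H09, 90C22, 68Q17.

## 1. Introduction

Let $\mathbf R^d$ carry the Euclidean inner product and norm. We write $P_C$ for the projection onto a closed convex set $C$ and $\mathrm{Fix}(T)$ for the fixed point set of a mapping $T$. For a convex set $C$ and a monotone, possibly set-valued, operator $A$, put
$$\mathrm{VI}(C,A):=\{x\in C:\ \text{there is }u\in Ax\text{ with }\langle u,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

The same definition applies in a Hilbert space. Suppose that $C$ is the fixed point set of a nonexpansive mapping and that $A$ is strongly monotone and Lipschitz. Then Yamada's hybrid steepest-descent method [20] converges under conditions on the step sizes alone. Iiduka [12] considered problems with one more level, and Ceng, Liou, Wen and Lo studied the following version.

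**Problem 1.1** ([7, Problem 3.1]). Given nonexpansive mappings $T_1,\dots,T_N$, a monotone Lipschitz mapping $B$ and an inverse-strongly monotone mapping $A$, find a point of
$$\Omega:=\mathrm{VI}\Big(\mathrm{VI}\Big(\bigcap_{j=1}^N\mathrm{Fix}(T_j),B\Big),A\Big).$$

Their method has an inner loop. It uses a strongly monotone Lipschitz mapping $\mathcal A$ and parameters $\alpha_k\to0$, and it produces iterates $x_k$ and intermediate points $v_k$.

**Theorem 1.2** ([7, Theorem 3.10]). *Let $\Omega\ne\emptyset$, and let the parameters be chosen as in [7]. If $\|x_k-v_k\|=o(\alpha_k)$, then $x_k$ converges to the only point of $\mathrm{VI}(\Omega,\mathcal A)$.*

The last hypothesis concerns the output of the algorithm rather than its data. Hypotheses of the same kind occur in [12, 21]. Other methods combine the levels with vanishing weights. Their convergence theorems use growth conditions, error bounds or related summability conditions; see [6, 18] for several levels and [5, 8] for recent results on two levels.

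We ask whether the hierarchy can be removed altogether. That is, can one write down, directly from the data, an ordinary fixed point problem of moderate size with exactly the same solutions?

For one level there are good answers when the data have conic representations. Juditsky and Nemirovski [13] convert a monotone variational inequality into a conic program, under a strict feasibility assumption. For a linear objective, Ramana showed that strict feasibility can be dispensed with.

**Theorem 1.3** ([17]). *Every semidefinite program has an explicit semidefinite dual of polynomial size such that, whenever the primal value is finite, the dual value equals it and is attained.*

Repeating these reductions gives exponential size. The optimality system of a level contains both the primal and the dual system of the preceding level, so its size doubles even when multipliers exist. The exponential growth of nested optimality systems is also studied, for a different model, in [14]. Solving a level and substituting the answer is no remedy, since solutions of semidefinite programs can have exponentially large algebraic degree [15].

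In this paper we answer the question affirmatively, at every depth, for finite-dimensional hierarchies with given semidefinite representations (Definitions 2.1 and 2.2).

- The solution set has an exact semidefinite formulation of polynomial size, obtained by copying the data into a fixed pattern (Theorem 3.6).
- If the hierarchy is solvable, a projection method with a constant step converges to a solution (Theorem 3.7). For representable data, this reaches the point in Theorem 1.2 with no hypothesis on the iterates (Corollary 3.9).
- For rational data, solvability at arbitrary depth is polynomial-time equivalent to semidefinite feasibility. Moreover, polynomially many adaptive semidefinite feasibility tests can be replaced by one (Corollary 3.11).

The admissible operators include monotone affine mappings, subdifferentials of semidefinite representable convex functions, and their sums and inverses. The admissible nonexpansive mappings include compositions and convex combinations of the corresponding projections and proximal mappings (Proposition 3.8).

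The proof has two parts. First, all primal matrices and all dual matrices of a level have mutually orthogonal ranges. This is the familiar optimal partition of semidefinite programming [11]. We use it to store both in one matrix, which removes the doubling of the conic constraints and leaves a recursion on linear subspaces. Second, we show that a subspace produced by this recursion can be stored in $2\times2$ matrix variables and reused without repeating its definition. The second part incorporates Ramana's encoding of the facial reduction process of Borwein and Wolkowicz [4, 16, 17].

Our results do not cover infinite-dimensional spaces, and the construction needs more than an evaluation oracle for the mappings. We do not claim a polynomial running time for solving the resulting program. It is degenerate, and the iteration may converge very slowly.

## 2. Preliminaries

Let $\mathbf n=(n_1,\dots,n_r)$ be a finite, possibly empty, list of positive integers. Put $|\mathbf n|=\sum_j n_j$, and call $\max_j n_j$ the *width* of $\mathbf n$.

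We denote by $\mathbb M^{\mathbf n}$ the space of real block-diagonal matrices with blocks of orders $n_1,\dots,n_r$. It is identified with a Euclidean coordinate space through the entries of the blocks. Its symmetric members form $\mathbb S^{\mathbf n}$. The notation $Z\succeq0$ means that $Z$ is symmetric and positive semidefinite, and these matrices form $\mathbb S^{\mathbf n}_+$. Orthogonal complements are always taken in the full coordinate space.

**Definition 2.1.** A *description* of a set $C\subset\mathbf R^p$ is a list $\mathbf n$ together with a real matrix $D$ such that
$$C=\{x:\ D(1,x,Z)=0\ \text{ for some }Z\in\mathbb S^{\mathbf n}_+\}.$$
Its *size* is the number of rows plus the number of columns of $D$. Its *coefficients* are the entries of $D$, and its *width* is that of $\mathbf n$.

Any system of linear equations and linear matrix inequalities takes this form after introducing slack blocks and writing free auxiliary variables as differences of nonnegative ones. Descriptions of width at most $2$ are equivalent, with polynomial overhead, to second-order cone representations [2].

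The next definition is a variant of those of Fitzpatrick [10] and of Juditsky and Nemirovski [13].

**Definition 2.2.** A convex set $R\subset\mathbf R^d\times\mathbf R^d\times\mathbf R$ *represents* an operator $A$ if
$$t\ge\langle x,u\rangle\ \text{ for all }(x,u,t)\in R,\qquad u\in Ax\iff(x,u,\langle x,u\rangle)\in R.$$
The operator is *representable* if some such $R$ has a description.

Applying the inequality at a midpoint shows that a representable operator is monotone. We do not require it to be maximal.

We shall use the following elementary facts.

**Lemma 2.3.** *Let $Z,W\succeq0$, and let $H$ be symmetric.*

(i) *$\langle Z,W\rangle\ge0$, with equality if and only if $\operatorname{ran}Z\perp\operatorname{ran}W$.*

(ii) *$\operatorname{ran}(Z+W)=\operatorname{ran}Z+\operatorname{ran}W$. Hence a nonempty convex set of positive semidefinite matrices has a member whose range contains the ranges of all the others.*

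(iii) *If $Z\pm H\succeq0$, then $\operatorname{ran}H\subset\operatorname{ran}Z$. Conversely, this inclusion implies $Z\pm\varepsilon H\succeq0$ for small $\varepsilon>0$.*

A *block subspace* of $\mathbf R^{|\mathbf n|}$ is a product of subspaces of the spaces $\mathbf R^{n_j}$. Ranges of matrices in $\mathbb M^{\mathbf n}$ and their orthogonal complements are block subspaces. For such a subspace $F$, put
$$\mathbb S_F:=\{Z\in\mathbb S^{\mathbf n}:\operatorname{ran}Z\subset F\}.$$
The positive semidefinite cone of $\mathbb S_F$ is self-dual in $\mathbb S_F$, and its interior consists of its members with range $F$. The separation theorem and conic duality under strict feasibility therefore give the following.

**Lemma 2.4** (see [2, Lecture 2]). *Let $F$ be a block subspace.*

(i) *If a subspace $U\subset\mathbb S_F$ contains no $Z\succeq0$ with range $F$, then some nonzero $W\succeq0$ in $\mathbb S_F$ is orthogonal to $U$.*

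(ii) *Let $\mathcal L\subset\mathbf R^p\times\mathbb S_F$ be an affine subspace containing a point $(y,Z)$ with $Z\succeq0$ and $\operatorname{ran}Z=F$. Let $\ell$ be an affine function with $\ell(y)\ge0$ whenever $(y,Z)\in\mathcal L$ and $Z\succeq0$. Then there is $W\succeq0$ in $\mathbb S_F$ such that $\ell(y)\ge\langle W,Z\rangle$ on all of $\mathcal L$.*

For a subspace $U\subset\mathbb S^{\mathbf n}$, let $E(U)\subset\mathbf R^{|\mathbf n|}$ be the largest range of a positive semidefinite member of $U$. It exists by Lemma 2.3 (ii).

**Definition 2.5.** A *subspace program* is a finite sequence of linear subspaces of coordinate spaces. Each member $Q$ is obtained from earlier members by one of the following steps.

(P1) *Linear step.* For a real matrix $L$ and $r\ge0$,
$$Q=\{v:\ L(v,a_1,\dots,a_r)=0\ \text{ for some }a_1\in U_1,\dots,a_r\in U_r\}.$$

(P2) *Complement step.* $Q=U^\perp$.

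(P3) *Support step.* $Q=E(U)$, where $U\subset\mathbb S^{\mathbf n}\subset\mathbb M^{\mathbf n}$. The width of this step is that of $\mathbf n$.

An earlier member may be used any number of times. The *coefficients* of the program are the entries of the matrices $L$. Its *size* is the sum of the dimensions of the ambient spaces and of the numbers of rows and columns of these matrices. Its *shape* is all information about it except the values of its coefficients.

Now let $V$ be a subspace of $\mathbf R\times\mathbf R^p\times\mathbb M^{\mathbf n}$. Call $(\tau,x,Z)\in V$ *admissible* if $\tau\ge0$ and $Z\succeq0$. Let $V^+$ be the linear span of the admissible points, and put
$$S(V):=\{x:\ (1,x,Z)\in V\ \text{ for some }Z\succeq0\}.$$
The spaces $V$ and $V^+$ have the same admissible points. Thus $S(V^+)=S(V)$ and $(V^+)^+=V^+$. We call $V$ *reduced* if $V=V^+$.

**Lemma 2.6.**

(i) *If $S(V)\ne\emptyset$, then $V^+$ is spanned by the admissible points with $\tau=1$. Otherwise $\tau$ vanishes on $V^+$.*

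(ii) *$V^+$ is obtained from $V$ by one support step with blocks $(1,\mathbf n)$ and two linear steps of polynomial size with coefficients $0,\pm1$.*

*Proof.* (i) An admissible point with $\tau>0$ can be rescaled to have $\tau=1$. If $v_1$ and $v_0$ are admissible with $\tau=1$ and $\tau=0$, respectively, then $v_0=(v_0+v_1)-v_1$. Both assertions follow.

(ii) Put
$$U=\{\operatorname{diag}(\tau,Z):(\tau,x,Z)\in V,\ Z=Z^{\mathsf T}\}.$$
We claim that
$$V^+=\{(\tau,x,Z)\in V:\ Z=Z^{\mathsf T},\ \text{each column of }\operatorname{diag}(\tau,Z)\text{ lies in }E(U)\}.$$
The right side is a subspace containing every admissible point. Conversely, take an admissible $\bar v$ whose matrix $\operatorname{diag}(\bar\tau,\bar Z)$ has range $E(U)$. If $v$ belongs to the right side, then $\bar v+\varepsilon v$ is admissible for small $\varepsilon>0$ by Lemma 2.3 (iii). Hence $v\in V^+$. The two displayed formulas are the required linear steps. ∎

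## 3. Exact formulation, iterative algorithm and convergence

The following hypotheses are in force for Problem 3.1 and Algorithm 3.2.

(H1) The set $S_0\subset\mathbf R^d$ is given by a description $(\mathbf n_0,D_0)$.

(H2) For $i=1,\dots,m$, the operator $A_i$ on $\mathbf R^d$ is represented by a set $R_i$, which is given by a description $(\mathbf n_i,D_i)$.

Let $\nu$ be the sum of the sizes of these descriptions, so that $\nu\ge\max\{d,m\}$. Let $b$ be the larger of $2$ and their greatest width.

**Problem 3.1.** Find a point of $S_m$, where $S_i:=\mathrm{VI}(S_{i-1},A_i)$ for $i=1,\dots,m$.

**Algorithm 3.2.**

*Step 1.* Write down, without evaluating it, the subspace program given by $V_0:=(\ker D_0)^+$ and, for $i=1,\dots,m$,
$$U_i:=\left\{(\tau,x,u,t,Z,W,Y):\ \begin{aligned}&(\tau,x,Z)\in V_{i-1},\quad(-t,u,-W)\in V_{i-1}^\perp,\\&D_i(\tau,x,u,t,Y)=0\end{aligned}\right\},\tag{3.1}$$
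$$V_i:=\big\{(\tau,x,\operatorname{diag}(Z+W,Y)):\ (\tau,x,u,t,Z,W,Y)\in U_i^+\big\}.\tag{3.2}$$
Here $Z$ and $W$ have blocks $(\mathbf n_0,\dots,\mathbf n_{i-1})$, and $Y$ has blocks $\mathbf n_i$. In forming $U_i^+$, the matrix component is $\operatorname{diag}(Z,W,Y)$.

*Step 2.* In the conditions $(1,x,Z)\in V_m$ and $Z\succeq0$, replace $V_m$ by the description constructed in Lemma 3.5 below. Write the result as
$$Mz+c=0,\qquad z\in K:=\mathbf R^d\times\mathbb S_+^{\mathbf n^*},\tag{3.3}$$
where $x$ consists of the first $d$ coordinates of $z$.

*Step 3.* Choose $z_0\in K$ and $\gamma>0$ with $\gamma\|M\|^2\le1$. For $k\ge0$, compute
$$z_{k+1}:=\mathcal Tz_k,\qquad\text{where}\quad\mathcal Tz:=P_K\big(z-\gamma M^{\mathsf T}(Mz+c)\big).$$
Let $x_k$ consist of the first $d$ coordinates of $z_k$.

We first show that reduced subspaces always provide multipliers.

**Lemma 3.3.** *Let $V\subset\mathbf R\times\mathbf R^p\times\mathbb M^{\mathbf n}$ be reduced. Suppose that $x\in S(V)$ and $\langle u,y-x\rangle\ge0$ for all $y\in S(V)$. Then there is $W\in\mathbb S_+^{\mathbf n}$ with $(-\langle u,x\rangle,u,-W)\in V^\perp$.*

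*Proof.* Among the admissible points $(1,y,Z)$, choose one for which $F=\operatorname{ran}Z$ is largest. These points span $V$ by Lemma 2.6 (i). Therefore
$$\mathcal L:=\{(y,Z):(1,y,Z)\in V\}\subset\mathbf R^p\times\mathbb S_F.$$
Lemma 2.4 (ii) gives $W\succeq0$ such that $\langle u,y-x\rangle-\langle W,Z\rangle\ge0$ on $\mathcal L$.

An affine function that is bounded below on an affine subspace is constant there. Evaluating it at a point $(x,Z)\in\mathcal L$ with $Z\succeq0$ shows that the constant is zero. Since $\{1\}\times\mathcal L$ spans $V$, the assertion follows. ∎

The next lemma justifies replacing the two matrices $Z$ and $W$ by their sum in (3.2).

**Lemma 3.4.** *Under (H1) and (H2), each $V_i$ is reduced and $S(V_i)=S_i$.*

*Proof.* This holds for $i=0$. Assume it for $i-1$. The linear map in (3.2) sends admissible points to admissible points, so $V_i$ is reduced. Let $\mathcal F$ be the convex set of admissible points of $U_i$ with $\tau=1$.

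We first show that the $x$-projection of $\mathcal F$ is $S_i$. Take $(1,x,u,t,Z,W,Y)\in\mathcal F$. Then $x\in S_{i-1}$ and $(x,u,t)\in R_i$. For every admissible $(1,y,Z')\in V_{i-1}$, the orthogonality in (3.1) gives
$$\langle u,y\rangle-t=\langle W,Z'\rangle\ge0.\tag{3.4}$$
Put $(y,Z')=(x,Z)$ and recall that $t\ge\langle x,u\rangle$ on $R_i$. We obtain
$$t=\langle x,u\rangle,\qquad\langle W,Z\rangle=0.\tag{3.5}$$
Thus $u\in A_ix$, and (3.4) shows that $x\in S_i$.

Conversely, let $x\in S_i$, with corresponding $u\in A_ix$, and put $t=\langle x,u\rangle$. The induction hypothesis supplies $Z$, the description of $R_i$ supplies $Y$, and Lemma 3.3 supplies $W$. Together they give a point of $\mathcal F$.

If $\mathcal F=\emptyset$, then $\tau$ vanishes on $U_i^+$ and hence on $V_i$. In that case $S(V_i)=\emptyset=S_i$.

Suppose that $\mathcal F\ne\emptyset$, so that $\mathcal F$ spans $U_i^+$. Apply (3.5) to the midpoint of two points of $\mathcal F$. This gives $\langle W+W',Z+Z'\rangle=0$. All four terms in the expansion are nonnegative, so $\langle W',Z\rangle=0$. By Lemma 2.3 there is therefore a block subspace $F$ such that
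$$Z\in\mathbb S_F,\qquad W\in\mathbb S_{F^\perp}$$
at every point of $\mathcal F$. These conditions are linear, so they hold throughout $U_i^+$. For such matrices, $Z+W\succeq0$ if and only if both $Z\succeq0$ and $W\succeq0$. Hence $S(V_i)$ is the $x$-projection of $\mathcal F$, which is $S_i$. ∎

Formula (3.1) still uses $V_{i-1}$ twice, and the operation $V\mapsto V^+$ depends discontinuously on $V$. The following lemma deals with both difficulties.

**Lemma 3.5.** *Let $b\ge2$. Consider a subspace program of size $\sigma$ whose support steps have width at most $b$. Its last member has a description of width at most $b$ and size $O(\sigma^5)$. Each coefficient of the description is $0$, $\pm1$, or plus or minus a coefficient of the program. The arrangement of these coefficients is computable in polynomial time from the shape of the program.*

*Proof.* Let the program be $Q_1,\dots,Q_g$. In this proof a *system* is a finite collection of homogeneous linear equations and homogeneous linear matrix inequalities with blocks of order at most $b$. A *test* is a system that has arguments, may refer to variables introduced earlier, and has private variables. Each occurrence of a test receives new private variables. The word *small* refers to a neighbourhood of zero that may depend on all values already chosen.

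**Step 1. A range test.** For $X\in\mathbb S_+^{\mathbf n}$ and $v\in\mathbf R^{|\mathbf n|}$, let $\mathsf R(v;X)$ be the test
$$X\pm H_j\succeq0\quad(j=1,\dots,|\mathbf n|),\qquad v=\sum_jH_je_j.$$
Its private variables are the matrices $H_j\in\mathbb S^{\mathbf n}$, and the $e_j$ are the coordinate vectors.

By Lemma 2.3 (iii), this test implies $v\in\operatorname{ran}X$. For fixed $X$ it can be satisfied for every small $v\in\operatorname{ran}X$, by taking $H_j=v_jP_{\operatorname{ran}X}$.

**Step 2. Storing a subspace.** Let $Q_s\subset\mathbf R^q$, and let $(p_{jk})$ be the matrix of $P_{Q_s}$. These numbers are used only in the analysis. The *register* of $Q_s$ is a family of variables $X^s_{jk}\in\mathbb S^2_+$, $1\le j,k\le q$. We call a value of the register *sound* if
$$\operatorname{ran}X^s_{jk}\subset\mathbf R\,(1,p_{jk})\quad\text{for all }j,k,$$
and *full* if equality holds for all $j,k$.

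Consider the following test with arguments $v,w\in\mathbf R^q$ and private variables $w_{jk}$:
$$w_j=\sum_kw_{jk},\qquad\mathsf R\big((v_k,w_{jk});X^s_{jk}\big)\qquad(1\le j,k\le q).\tag{3.6}$$
If the register is sound, (3.6) implies $w=P_{Q_s}v$. If it is full, (3.6) can be satisfied whenever $v$ is small and $w=P_{Q_s}v$.

Write $[v\in Q_s]$ for (3.6) with $w=v$, and $[v\in Q_s^\perp]$ for (3.6) with $w=0$. Each of these membership tests has size $O(q^2)$, however $Q_s$ was produced.

We shall construct systems $\emptyset=\Sigma_0\subset\Sigma_1\subset\dots\subset\Sigma_g$ with two properties:

(a) in every solution of $\Sigma_s$, the registers of $Q_1,\dots,Q_s$ are sound;

(b) in some solution of $\Sigma_s$, all these registers are full.

**Step 3. Preliminary tests for the next subspace.** Suppose that $\Sigma_{s-1}$ has been constructed. We construct a system $\Sigma'\supset\Sigma_{s-1}$ and tests $\mathsf I(v)$, $\mathsf O(w)$ with these properties:

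(a′) together with $\Sigma'$, the tests imply $v\in Q_s$ and $w\in Q_s^\perp$, respectively;

(b′) a solution of $\Sigma_{s-1}$ with full registers extends to a solution of $\Sigma'$ for which the tests can be satisfied for all small $v\in Q_s$ and all small $w\in Q_s^\perp$.

For a complement step $Q_s=U^\perp$, take $\Sigma'=\Sigma_{s-1}$, $\mathsf I(v)=[v\in U^\perp]$ and $\mathsf O(w)=[w\in U]$.

For a linear step, again take $\Sigma'=\Sigma_{s-1}$, and define
$$\begin{aligned}\mathsf I(v)&:\quad L(v,a_1,\dots,a_r)=0,&&[a_j\in U_j]\quad(1\le j\le r),\\ \mathsf O(w)&:\quad L^{\mathsf T}\lambda=(w,c_1,\dots,c_r),&&[c_j\in U_j^\perp]\quad(1\le j\le r),\end{aligned}$$
with private variables $a_j,c_j,\lambda$. A vector $w$ lies in $Q_s^\perp$ exactly when $(w,0,\dots,0)$ lies in
$$\big(\ker L\cap(\mathbf R^q\times U_1\times\dots\times U_r)\big)^\perp=\operatorname{ran}L^{\mathsf T}+\big(\{0\}\times U_1^\perp\times\dots\times U_r^\perp\big).$$
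This gives (a′). The vectors $a_j$ and $c_j$ can be chosen to depend linearly on $v\in Q_s$ and $w\in Q_s^\perp$. They are then small when $v$ and $w$ are small, which gives (b′).

For a support step $Q_s=E:=E(U)$, with $U\subset\mathbb S^{\mathbf n}$, put $n=|\mathbf n|$ and $Y_0=0$. Form $\Sigma'$ by adding variables $X,Y_1,\dots,Y_n\in\mathbb S^{\mathbf n}_+$ and $G_1,\dots,G_n\in\mathbb M^{\mathbf n}$, subject to
$$[X\in U],\qquad[Y_k+G_k\in U^\perp],\qquad\mathsf R(G_ke_j;Y_{k-1})\qquad(1\le j,k\le n).\tag{3.7}$$
The chain $Y_1,\dots,Y_n$ is a form of Ramana's construction [17]. Define
$$\mathsf I(v)=\mathsf R(v;X),\qquad\mathsf O(w)=\mathsf R(w;Y_n).$$

To prove (a′), fix $\bar Z\succeq0$ in $U$ with range $E$. Since $X\in U$ and $X\succeq0$, we have $\operatorname{ran}X\subset E$. If $\operatorname{ran}Y_{k-1}\subset E^\perp$, then the columns of $G_k$ lie in $E^\perp$. Hence
$$\langle\bar Z,Y_k\rangle=\langle\bar Z,Y_k+G_k\rangle=0,$$
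so $\operatorname{ran}Y_k\subset E^\perp$. Induction on $k$ proves (a′).

To prove (b′), let $X$ be a small positive multiple of $\bar Z$, and choose the pairs $(Y_k,G_k)$ successively. Suppose that $Y_{k-1}$ has been chosen, with range $F\subset E^\perp$.

If $F\ne E^\perp$, then no positive semidefinite member of $U$ has range $F^\perp$. Lemma 2.4 (i) then gives a nonzero $W\succeq0$ in $\mathbb S_{F^\perp}$ that is orthogonal to $U\cap\mathbb S_{F^\perp}$. If $F=E^\perp$, put $W=0$. In either case $Y:=Y_{k-1}+W$ is orthogonal to $U\cap\mathbb S_{F^\perp}$.

Let $\mathbb G=\{G\in\mathbb M^{\mathbf n}:\operatorname{ran}G\subset F\}$. Its orthogonal complement consists of the matrices in $\mathbb M^{\mathbf n}$ with range in $F^\perp$. Since the members of $U$ are symmetric, $U\cap\mathbb S_{F^\perp}=U\cap\mathbb G^\perp$. Consequently $Y\in U^\perp+\mathbb G$, so there is $G\in\mathbb G$ with $Y+G\in U^\perp$.

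For small $\varepsilon>0$, the pair $(Y_k,G_k)=\varepsilon(Y,G)$ allows all tests with index $k$ in (3.7) to be satisfied. The range of $Y_k$ contains $F$, and it is strictly larger unless $F=E^\perp$. It lies in $E^\perp$ by the proof of (a′). Therefore $\operatorname{ran}Y_n=E^\perp$. As $\operatorname{ran}X=E$, Step 1 now gives (b′).

**Step 4. The new register.** To obtain $\Sigma_s$, add the variables $X^s_{jk}\in\mathbb S_+^2$ to $\Sigma'$. For each $j,k$ and each of the two columns $(\alpha,\beta)$ of $X^s_{jk}$, add new vectors $v,w$ and the conditions
$$\mathsf I(v),\qquad\mathsf O(w),\qquad v+w=\alpha e_k,\qquad v_j=\beta.$$
By (a′), these force $v=\alpha P_{Q_s}e_k$, and hence $\beta=p_{jk}\alpha$. This proves (a).

For (b), start from the solution in (b′) and take
$$X^s_{jk}=\varepsilon\begin{pmatrix}1&p_{jk}\\p_{jk}&p_{jk}^2\end{pmatrix},\qquad v=\alpha P_{Q_s}e_k,\qquad w=\alpha P_{Q_s^\perp}e_k.$$
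For small $\varepsilon>0$, each of the finitely many new tests can be satisfied. They have separate private variables, so they can be satisfied simultaneously.

**Step 5. Conclusion.** Add $[v\in Q_g]$ to $\Sigma_g$. The $v$-projection of the solution set is contained in $Q_g$ by (a). It contains a neighbourhood of zero in $Q_g$ by (b). The whole system is homogeneous, so this projection is a cone and therefore equals $Q_g$.

A membership test has size $O(\sigma^2)$, and a preliminary test has size $O(\sigma^3)$. The registers together contain at most $\sigma^2$ matrices, each requiring four preliminary tests. A support step adds $O(n\sigma^2+n^5)$ through (3.7), and the values of $n$ over all support steps sum to at most $\sigma$. The total size is thus $O(\sigma^5)$.

The coefficients of the program enter only through copies of $L$ and $L^{\mathsf T}$. All other coefficients are $0$ or $\pm1$ and depend only on the shape. Passing to the form of Definition 2.1 preserves these properties up to signs. ∎

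We can now prove the main result.

**Theorem 3.6.** *Assume (H1) and (H2).*

(i) *$S_m$ has a description of width at most $b$ whose size is bounded by a fixed polynomial in $\nu$. Each coefficient is $0$, $\pm1$, or plus or minus an entry of some $D_i$. The arrangement of the coefficients is computable in polynomial time from the dimensions and block lists of the data.*

(ii) *There is a second semidefinite system, with the same bounds and properties, that is feasible if and only if $S_m=\emptyset$.*

(iii) *If arbitrary real coefficients are allowed, $S_m$ has a description whose block list is exactly $(\mathbf n_0,\dots,\mathbf n_m)$.*

*Proof.* By Lemma 3.4,
$$S_m=\{x:\ (1,x,Z)\in V_m\ \text{ for some }Z\succeq0\}.$$
Writing $V_m$ as the kernel of a real matrix proves (iii).

By Lemma 2.6 (ii), the passage from $V_{i-1}$ to $V_i$ takes six steps: one complement, the linear step (3.1), three steps for $U_i^+$, and the linear step (3.2). All ambient dimensions are $O(\nu)$, because $V_i$ has only the blocks $(\mathbf n_0,\dots,\mathbf n_i)$. The program therefore has size polynomial in $\nu$. Its support steps have width at most $b$, and its coefficients are $0$, $\pm1$ and entries of the $D_i$. Lemma 3.5 shows that (3.3) is a description as required in (i).

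Finally, $V_m$ is reduced. By Lemma 2.6 (i), $S_m=\emptyset$ if and only if $(1,0,0)\in V_m^\perp$. Appending a complement step and applying Lemma 3.5 proves (ii). ∎

**Theorem 3.7.** *Assume (H1), (H2) and $S_m\ne\emptyset$. Then the mapping $\mathcal T$ in Algorithm 3.2 is nonexpansive, and the projection of $\mathrm{Fix}(\mathcal T)$ onto the first $d$ coordinates is $S_m$. For every $z_0\in K$, the sequence $\{x_k\}$ converges to a point $x^*\in S_m$. Moreover, $\|x_k-x^*\|=O(k^{-\theta})$ for some $\theta>0$ depending on the instance.*

*Proof.* Given Theorem 3.6, the argument is the standard one for projection methods. Both $P_K$ and $I-\gamma M^{\mathsf T}M$ are nonexpansive, so $\mathcal T$ is nonexpansive. Let $\mathcal Z\neq\emptyset$ be the solution set of (3.3). For $p\in\mathcal Z$ and any $z$,
$$\begin{aligned}\|\mathcal Tz-p\|^2&\le\|z-p\|^2-2\gamma\|Mz+c\|^2+\gamma^2\|M^{\mathsf T}(Mz+c)\|^2\\&\le\|z-p\|^2-\gamma\|Mz+c\|^2.\end{aligned}\tag{3.8}$$
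It follows that $\mathrm{Fix}(\mathcal T)=\mathcal Z$, whose projection is $S_m$.

Inequality (3.8) also shows that $\{z_k\}$ is bounded and that $\sum_k\|Mz_k+c\|^2<\infty$. Thus $\{z_k\}$ has a cluster point $z^*\in\mathcal Z$. Taking $p=z^*$ in (3.8) gives $z_k\to z^*$.

Apply the Łojasiewicz inequality [3, Corollary 2.6.7] on the intersection of $K$ with a closed ball containing the iterates. It gives $\kappa>0$ and $\rho\ge1$ with
$$\operatorname{dist}(z_k,\mathcal Z)^\rho\le\kappa\|Mz_k+c\|^2.$$
The left side is nonincreasing in $k$ and summable, so it is $O(1/k)$. By (3.8), $\|z_k-z^*\|\le2\operatorname{dist}(z_k,\mathcal Z)$. We may therefore take $\theta=1/\rho$. ∎

The next proposition shows how (H1) and (H2) arise. Rules of this kind for monotone operators are developed in [13].

**Proposition 3.8.**

(i) *Every monotone affine mapping is representable with width at most $2$.*

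(ii) *If $f$ is a proper convex function whose epigraph has a description, then $\partial f$ is representable.*

(iii) *Sums, positive multiples and inverses of representable operators are representable.*

(iv) *Let $T$ be formed by finitely many compositions and convex combinations from affine nonexpansive mappings and resolvents of representable maximal monotone operators. Then $I-T$ is representable and $\mathrm{Fix}(T)$ has a description.*

*None of these rules increases the width beyond the larger of $2$ and the widths of its inputs.*

*Proof.* Convex quadratic inequalities have descriptions of width $2$, since $s\ge a^2$ is a $2\times2$ matrix inequality.

(i) For a monotone affine $A$, use $u=Ax$ and $t\ge\langle Ax,x\rangle$.

(ii) Let $D$ describe $\operatorname{epi}f$, and put $V=(\ker D)^+$. Lemma 3.5 gives descriptions of $V$ and $V^\perp$. Let $R$ consist of the triples $(x,u,t)$ for which there are $r\in\mathbf R$ and $Z,W\succeq0$ with
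$$(1,x,r,Z)\in V,\qquad(t-r,-u,1,-W)\in V^\perp.$$
These conditions imply $r'-r\ge\langle u,y\rangle-t$ for all $(y,r')\in\operatorname{epi}f$. Taking $(y,r')=(x,r)$ gives $t\ge\langle x,u\rangle$. In the case of equality, they give $r=f(x)$ and $u\in\partial f(x)$. Conversely, if $u\in\partial f(x)$, apply Lemma 3.3 at $(x,f(x))$ with the vector $(-u,1)$. This gives $(x,u,\langle x,u\rangle)\in R$.

(iii) For a sum, keep $x$ and add the pairs $(u,t)$. For a positive multiple, scale $(u,t)$. For an inverse, exchange $x$ and $u$.

(iv) We construct a set $\Gamma_T$ with a description such that $t\ge\|x\|^2-\|y\|^2$ for $(x,y,t)\in\Gamma_T$, with equality attainable exactly when $y=Tx$.

- For affine $T$, use $y=Tx$ and the convex quadratic inequality $t\ge\|x\|^2-\|Tx\|^2$.
- For the resolvent of an operator represented by $R$, use $(y,x-y,s)\in R$ and $t\ge2s+\|x-y\|^2$.
- For $T=T_2T_1$, use $(x,w,t_1)\in\Gamma_{T_1}$, $(w,y,t_2)\in\Gamma_{T_2}$ and $t=t_1+t_2$.
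- For $T=\lambda T_1+(1-\lambda)T_2$ with $0<\lambda<1$, use $(x,y_j,t_j)\in\Gamma_{T_j}$, $y=\lambda y_1+(1-\lambda)y_2$ and
$$t\ge\lambda t_1+(1-\lambda)t_2+\lambda(1-\lambda)\|y_1-y_2\|^2.$$

In each case the required property follows by expanding $\|x\|^2-\|y\|^2$. Now $\mathrm{Fix}(T)=\{x:(x,x,0)\in\Gamma_T\}$. The operator $I-T$ is represented by the conditions $(x,x-u,s)\in\Gamma_T$ and $2t\ge s+\|u\|^2$. ∎

**Corollary 3.9.** *Consider Problem 1.1 in $\mathbf R^d$, with $\Omega\ne\emptyset$, and let $\mathcal A$ be strongly monotone and Lipschitz. Suppose that each $T_j$ is as in Proposition 3.8 (iv), and that $B$, $A$ and $\mathcal A$ are representable. Apply Algorithm 3.2 with*
$$S_0=\bigcap_j\mathrm{Fix}(T_j),\qquad(A_1,A_2,A_3)=(B,A,\mathcal A).$$
*Then $x_k$ converges to the only point of $\mathrm{VI}(\Omega,\mathcal A)$. For the representable mappings $A$ and $B$, continuity suffices in place of the assumptions in Problem 1.1.*

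*Proof.* Proposition 3.8 gives (H1). The set $\Omega$ is nonempty, closed and convex, so $S_3=\mathrm{VI}(\Omega,\mathcal A)$ is a singleton. Theorem 3.7 applies. ∎

For analytic operators, no representation is needed to obtain a small description, although the following statement does not construct its coefficients.

**Corollary 3.10.** *Assume (H1). Let $B_1,\dots,B_m:\mathbf R^d\to\mathbf R^d$ be monotone and real analytic, and put $S_i=\mathrm{VI}(S_{i-1},B_i)$. Then $S_m$ has a description with the same block list as $S_0$.*

*Proof.* We may assume that $S_m\ne\emptyset$. Fix $i$ and write $B=B_i$. The set $S_i$ is convex by Minty's lemma. For $x,x'\in S_i$, the two variational inequalities and monotonicity give
$$\langle Bx,x'-x\rangle=\langle Bx',x'-x\rangle=0.$$
Hence, for every $y$, the function
$$\lambda\mapsto\big\langle(1-\lambda)Bx+\lambda Bx'-By,\ (1-\lambda)x+\lambda x'-y\big\rangle$$
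is affine. It is nonnegative at $0$ and $1$, and so on $[0,1]$. Since $B$ is maximal monotone [1], it follows that $B$ is affine on $S_i$. This is the known convexity of the primal-dual solution set [9].

By analyticity, $B$ is affine on the affine hull $X$ of $S_i$. Likewise, $\langle Bx,x\rangle=\langle Bx,x'\rangle$ on $X$ for a fixed $x'\in S_i$. Thus $\{(x,Bx,\langle Bx,x\rangle):x\in X\}$ is an affine subspace. It represents the restriction of $B$ to $X$ and has a description with no blocks. This restriction has the same solution set $S_i$ over $S_{i-1}$. Now apply Theorem 3.6 (iii). ∎

For $b\in\{2,3,\dots,\infty\}$, let $\mathrm{SDF}_b$ be the problem of deciding whether a rational description of width at most $b$ is feasible. Thus $\mathrm{SDF}_\infty$ is semidefinite feasibility, and $\mathrm{SDF}_2$ is equivalent to second-order cone feasibility. Ramana [17] reduced the complement of $\mathrm{SDF}_\infty$ to $\mathrm{SDF}_\infty$, and Tarasov and Vyalyi [19] reduced the comparison of arithmetic circuits to it. Part (ii) below extends such reductions to arbitrary adaptive computations.

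**Corollary 3.11.**

(i) *For rational data of width at most $b$ satisfying (H1) and (H2), with $m$ part of the input, deciding whether $S_m\ne\emptyset$ is polynomial-time many-one equivalent to $\mathrm{SDF}_b$.*

(ii) *Every language that is polynomial-time Turing reducible to $\mathrm{SDF}_b$ is polynomial-time many-one reducible to $\mathrm{SDF}_b$.*

*Proof.* (i) One reduction is Theorem 3.6 (i). For the other, take all operators equal to zero.

(ii) As in von Staudt's classical construction of arithmetic from incidence, encode a number $a$ by the line $\Lambda_a=\{(s,as):s\in\mathbf R\}$. Linear steps with coefficients $0,\pm1$ produce $\Lambda_0$ and $\Lambda_1$. They also produce $\Lambda_{a\pm a'}$ and $\Lambda_{aa'}$ from $\Lambda_a$ and $\Lambda_{a'}$. They therefore simulate Boolean gates and convert binary digits into integers.

Suppose that the lines encoding the entries $d_{jk}$ of a matrix $D$ are available. Then $\ker D$ is obtained by one linear step, namely
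$$(v_k,w_{jk})\in\Lambda_{d_{jk}},\qquad\sum_kw_{jk}=0\qquad\text{for all }j,k.$$
Let $F\subset\mathbf R$ be the $\tau$-projection of $(\ker D)^+$. By Lemma 2.6, $F=\mathbf R$ if the description with matrix $D$ is feasible, and $F=\{0\}$ otherwise. The subspace
$$\{(a+a',a):a\in F,\ a'\in F^\perp\}$$
is accordingly $\Lambda_1$ or $\Lambda_0$. Thus an oracle call is simulated by a subspace program of polynomial size.

On a given input, a polynomial-time oracle machine can be unfolded in polynomial time into a Boolean circuit with oracle gates. We may assume that the machine clears denominators and pads its queries with zero coefficients. All queries then have $p$ equations, $p$ blocks of each order up to $\min\{b,p\}$, and integer coefficients of $p$ bits, for one polynomially bounded $p$.

The simulations above turn this circuit into a subspace program of polynomial size with coefficients $0,\pm1$. Its last member is $\Lambda_\beta$, where $\beta$ is the output bit. By Lemma 3.5, the condition $(1,1)\in\Lambda_\beta$ is an instance of $\mathrm{SDF}_b$ computable in polynomial time. It is feasible exactly when the machine accepts. ∎
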